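# Stable Clusterings Require Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of a data set is *stable* for a distortion function if no point is closer to the mean of another cluster than to the mean of its own. These are the partitions at which a kmeans type relocation scheme can stop. Bregman divergences always admit them, and we ask which other distortion functions do. We consider smooth distortions that increase along rays, have compact balls and have only two-sided ties. Fix a dimension $d\ge2$ and a number of clusters $k\ge2$. We show that every finite set of at least $k$ points has a stable partition into $k$ nonempty clusters if and only if the distortion ranks representatives exactly as some Bregman divergence does. No objective function is assumed. Every other distortion in this class therefore has a data set on which relocation cannot stop with $k$ nonempty clusters, whatever the initialization and order of updates. In dimension one, by contrast, every distortion in the class admits stable partitions.

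## 1 Introduction

Relocation methods for clustering alternate between two steps: each point is sent to its nearest representative, and each representative is replaced by the mean of its cluster. The first step makes sense for any distortion function, so it is tempting to keep the second step and choose whichever distortion suits the application.

Banerjee, Merugu, Dhillon and Ghosh [1] showed that this is safe for every Bregman divergence. The mean minimizes the expected divergence, so both steps decrease one loss and the scheme stops. They also point to a converse [2]: under regularity conditions, only Bregman divergences are always minimized in expectation by the mean.

This converse leaves a gap. It shows that the usual loss can increase for other distortions, but the scheme never evaluates that loss. It might stop for another reason. Even if it cycles from one initialization, it might stop after a restart, or when points are moved one at a time. All these possibilities depend on a more basic question: *for which distortion functions is there always a partition at which the scheme could stop?*

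We answer this question for smooth distortions satisfying three conditions, stated in Definition 2. In dimension at least two, and for any fixed $k\ge2$, stable partitions into $k$ nonempty clusters exist on all finite data sets exactly when the distortion makes the same comparisons as a Bregman divergence. Thus the mere existence of stopping points forces a global loss function and linear separators. Under the Minkowski distances with $1<p<\infty$, $p\ne2$, or under the symmetrized I-divergence, some data sets have no stable partition at all. On the line, the three conditions alone guarantee existence.

Section 2 defines stable partitions and gives the existence results. Section 3 constructs data sets without stable partitions, and section 4 derives the characterization. Section 5 contains examples, including five weighted points with no stable split under the Manhattan distance. Earlier work is discussed in section 6, and section 7 concludes.

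Throughout, $S\subseteq\mathbb R^d$ is nonempty, open and convex, and $\|\cdot\|$ is the Euclidean norm. In $F(x,y)$, the first argument is the data point and the second is the representative. The Bregman divergence of a differentiable, strictly convex $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle x-y,\nabla\phi(y)\rangle$.

## 2 Stable Partitions

### 2.1 Formulation

A *data set* is a finite family of points of $S$ with positive weights. Unless stated otherwise, several members may share a position. A *$k$-partition* divides the members into $k$ nonempty clusters $\mathcal X_1,\dots,\mathcal X_k$, with weighted means $\mu_1,\dots,\mu_k$. A *distortion* is a continuous function $F:S\times S\to\mathbb R$.

**Definition 1** A $k$-partition is **stable** if $F(x,\mu_h)\le F(x,\mu_l)$ for all $h,l$ and all $x\in\mathcal X_h$.

Ties are allowed, so our nonexistence results do not depend on a tie-breaking rule. Instability is witnessed by a strict inequality. An unstable partition therefore remains unstable under small changes of the positions and weights.

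**Definition 2** A distortion $F$ is **admissible** if the following hold.

- **(A1)** For $x\ne y$, the vector $u(x,y)=-\nabla_yF(x,y)$ exists, is jointly continuous, and satisfies $\langle u(x,y),x-y\rangle>0$.
- **(A2)** Every ball $B(x,a)=\{y\in S:F(x,y)\le F(x,a)\}$ is compact.
- **(A3)** If $a\ne b$ and $F(x,a)=F(x,b)$, then $F(\cdot,a)-F(\cdot,b)$ takes both signs in every neighborhood of $x$.

By (A1), $F(x,\cdot)$ increases strictly along rays from $x$, so $x$ is its unique minimizer. For $a\ne x$, the *sphere* $\{y:F(x,y)=F(x,a)\}$ is a $C^1$ hypersurface. By (A2) it is compact and meets every ray from $x$ exactly once. Radial projection therefore maps it homeomorphically onto a Euclidean sphere.

**Definition 3** $F$ is **Bregman equivalent** if there is a $C^2$ function $\phi$ on $S$, with positive definite Hessian, such that
$$F(x,a)\le F(x,b)\iff D_\phi(x,a)\le D_\phi(x,b)\qquad\text{for all }x,a,b\in S.$$

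**Example 1:** Let $F$ be the hyperbolic distance in the Klein model of the unit ball, and let $\phi(x)=-\sqrt{1-\|x\|^2}$. Then
$$\cosh F(x,y)=1+D_\phi(x,y)/\sqrt{1-\|x\|^2}.$$
So $F$ is Bregman equivalent, although it is not a Bregman divergence (compare [15]).

### 2.2 Existence Results

The first result is the descent argument of [1].

**Proposition 1** *If $F$ is Bregman equivalent, every data set with at least $k$ members has a stable $k$-partition.*

*Proof.* Choose a $k$-partition minimizing $\sum_h\sum_{x\in\mathcal X_h}\nu_xD_\phi(x,\mu_h)$, where the $\nu_x$ are the weights. Suppose that $x$ strictly prefers another mean. Then $x$ is not alone in its cluster. Moving it lowers the loss with the representatives held fixed. Recomputing the means cannot raise the loss, because the mean minimizes expected Bregman divergence [1, Theorem 1]. This contradicts minimality. ∎

On the line, order can take the place of a loss function.

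**Theorem 1** *Let $d=1$ and let $F$ be admissible. Every data set consisting of at least $k$ distinct points has a stable $k$-partition.*

*Proof.* We first show that two representatives $a<b$ have exactly one tied point. Points $x\le a$ strictly prefer $a$, and points $x\ge b$ strictly prefer $b$, so there is a tie in $(a,b)$. For $x>a$, let $\sigma(x)>x$ be the unique solution of $F(x,\sigma(x))=F(x,a)$. The function $\sigma$ is continuous. For $b'>x$, the difference $F(x,a)-F(x,b')$ has the sign of $\sigma(x)-b'$. Two ties for $(a,b)$ would give a local extremum $x_0$ of $\sigma$ between them. The tie of $x_0$ between $a$ and $\sigma(x_0)$ would then violate (A3).

Call the tied point $\tau(a,b)$. It is nondecreasing in both arguments. Indeed, let $a\le a'$, $b\le b'$, $a'<b'$ and $x=\tau(a,b)$. Either $x\le a'$, or
$$F(x,a')\le F(x,a)=F(x,b)\le F(x,b').$$
In both cases $x\le\tau(a',b')$.

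Consider partitions into $k$ consecutive blocks that satisfy
$$\max\mathcal X_h\le\tau(\mu_h,\mu_{h+1})\qquad(1\le h<k).\tag{2.1}$$
The partition whose first $k-1$ blocks are singletons is one of them. Choose one that maximizes the sum of the cut positions.

Suppose that $x=\min\mathcal X_{h+1}$ is less than $\tau(\mu_h,\mu_{h+1})$. Then $\mathcal X_{h+1}$ is not a singleton. Moving $x$ to $\mathcal X_h$ raises both means and so preserves (2.1), contradicting maximality. Hence $\tau(\mu_h,\mu_{h+1})$ lies weakly between the two blocks for every $h$. By monotonicity of $\tau$, every point weakly prefers its own mean to all the others. ∎

## 3 Data Sets without Stable Partitions

In this section and the next, $d\ge2$ and $F$ is admissible.

Suppose that a light point $x$ is nearly tied between representatives $a$ and $b$. A small displacement $z$ of $a$ attracts the point according to $\langle u(x,a),z\rangle$. When the point joins the cluster of $a$, it displaces the mean in the direction $x-a$. The obstruction to stability arises when this feedback turns every displacement away from its own line.

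**Definition 4** A **rotating configuration** consists of distinct $a,b\in S$, a two-dimensional linear subspace $\Pi$, points $x_i=a+v_i\in S$ with $v_i\in\Pi$, and numbers $g_i>0$, for $1\le i\le m$, such that:

1. $F(x_i,a)=F(x_i,b)$ for all $i$;
2. with $u_i=u(x_i,a)$, the map $Lz=\sum_i g_i\langle u_i,z\rangle v_i$ of $\Pi$ to itself has no real eigenvalue.

### 3.1 Switch Systems

We first treat a linearized problem. A *switch* $s$ consists of an index $i$, a mass $\omega_s>0$ and a threshold $\tau_s\in\mathbb R$. We write $x_s,u_s,v_s$ for the corresponding $x_i,u_i,v_i$.

**Lemma 1** *Given a rotating configuration, there are a finite set $\mathcal T$ of switches and a vector $c\in\Pi$ with the following property. For every $I\subseteq\mathcal T$, the vector $z_I=c+\sum_{s\in I}\omega_sv_s$ violates at least one of the conditions*
$$\langle u_s,z_I\rangle\ge\tau_s\quad(s\in I),\qquad\langle u_s,z_I\rangle\le\tau_s\quad(s\notin I).\tag{3.1}$$

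*Proof.* Identify $\Pi$ with $\mathbb R^2$. For $0<\beta<1$, put
$$p(t)=\operatorname{sgn}(t)|t|^\beta,\qquad p_i(z)=p(\langle u_i,z\rangle),\qquad\Phi(z)=\sum_i g_ip_i(z)v_i.$$
Since $L$ has no real eigenvalue, $\det(z,Lz)\ne0$ on the unit circle. As $\beta\to1$, $\Phi$ converges to $L$ uniformly on that circle. By homogeneity we can fix $\beta<1$ and $\gamma>0$ such that
$$|\det(z,\Phi(z))|\ge\gamma\|z\|^{1+\beta}\qquad(z\in\Pi).\tag{3.2}$$

Choose $c_0\in\Pi$ so that $\Psi(n)=c_0+\sum_i g_in_iv_i$ is nonzero for every $n\in\mathbb Z^m$. This excludes only countably many choices. Say that $n$ *fits* $z$ if $n_i\le p_i(z)\le n_i+1$ for all $i$.

When $n$ fits $z$, the difference $\Psi(n)-\Phi(z)$ is bounded by a constant. By (3.2), there is a $\rho$ such that $\Psi(n)$ is not parallel to $z$ whenever $n$ fits $z$ and $\|z\|>\rho$. Only finitely many $n$ fit some $z$ with $\|z\|\le\rho$. Choose $C>0$ so that $C\|\Psi(n)\|>\rho$ for all of them. It follows that
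$$\text{no }n\in\mathbb Z^m\text{ fits }C\Psi(n).\tag{3.3}$$

Since $\beta<1$, there is an $R$ such that
$$z=C\Psi(n)\ \text{ and }\ |n_i|\le|p_i(z)|+1\text{ for all }i\quad\Longrightarrow\quad\|z\|\le R.\tag{3.4}$$
Let $Q$ be an integer exceeding $|p_i(z)|+1$ for all $i$ and all $\|z\|\le R$. For each $i$ and each integer $q$ with $-Q<q\le Q$, take a switch with index $i$, mass $Cg_i$ and threshold $p^{-1}(q)$. Put $c=C\Psi(-Q,\dots,-Q)$.

Suppose that $I$ satisfies (3.1). Its switches of index $i$ are then those with $q\le n_i$, for some integer $n_i\in[-Q,Q]$, and $z_I=C\Psi(n)$. Moreover, $n_i\le p_i(z_I)$ unless $n_i=-Q$, and $p_i(z_I)\le n_i+1$ unless $n_i=Q$. In all cases $|n_i|\le|p_i(z_I)|+1$. By (3.4), $\|z_I\|\le R$, and so $|n_i|<Q$. Thus $n$ fits $z_I$, contradicting (3.3). ∎

### 3.2 The Construction

Lemma 1 handles partitions with one mean near $a$ and another near $b$. We must also exclude all other partitions, such as those in which a few light points form their own cluster. For this we add a chain of points with rapidly increasing weights. It ensures that any misplaced cluster attracts a point that it does not contain.

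**Proposition 2** *Suppose that $F$ has a rotating configuration, and let $k\ge2$. There is a data set with more than $k$ members such that*

*(i) no $k$-partition is stable;*

*(ii) for $k'<k$, no stable $k'$-partition has a singleton cluster.*

*Proof.* The data set consists of anchors, stones and light points.

*Anchors.* Put $a_1=a$ and $a_2=b$. For $j=3,\dots,k$, choose $a_j$ outside the balls $B(x_i,a)$ and outside the balls $B(a_h,a_{h-1})$ with $2\le h<j$. This is possible by (A2), since $S$ is not compact. The anchors are distinct, none equals any $x_i$, and
$$F(x_i,a)<F(x_i,a_j)\quad(j\ge3),\qquad F(a_h,a_{h-1})<F(a_h,a_j)\quad(2\le h<j).\tag{3.5}$$

Take $\mathcal T$ and $c$ from Lemma 1. Let $\mathcal M$ be the finite set of $\omega$-weighted means of the points $x_s$ over nonempty subsets of $\mathcal T$. The conclusion of Lemma 1 survives small changes of the masses. We may therefore assume that $\mathcal M$ contains no anchor.

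*Stones.* We choose a chain $y_1,\dots,y_N$ whose last $k$ terms are $a_1,\dots,a_k$. The other terms are called stones. We require:

- **(C1)** $F(y_{t+1},y_t)<F(y_{t+1},a_j)$ whenever the anchor $a_j$ comes after $y_{t+1}$ in the chain.
- **(C2)** For each $\mu\in\mathcal M$, some stone strictly prefers $\mu$ to every anchor.
- **(C3)** Each stone has a unique nearest anchor, and each anchor is the nearest anchor of some stone.

Since $d\ge2$, the complement of the anchors in $S$ is path connected. Take a path in it that visits all of $\mathcal M$ and, for each anchor, a point that strictly prefers that anchor to the others. End the path at a point $y^*$ so close to $a_1$ that $F(a_1,y^*)<F(a_1,a_j)$ for $j\ge2$.

On this path, the differences $F(y,a_j)-F(y,y)$ have a positive lower bound. Take as stones a sufficiently fine sample of the path that includes the marked points. Uniform continuity, the choice of $y^*$ and (3.5) give (C1). The stone at $\mu$ gives (C2). By (A3), the points tied between two anchors form a nowhere dense set. A small perturbation of the stones thus gives (C3) and preserves the other conditions.

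*Weights.* Let $0<\varepsilon<\theta^{N}$, where $\theta>0$ is small. Give the stone $y_t$ weight $\theta^{N-k+1-t}$, and give the anchor $a_j$ weight $\varepsilon^{1-j}$. Let $\mathcal G_j$ consist of the $j$th anchor and the stones nearest to it. Move each anchor, by $O(\theta)$, so that $\mathcal G_1$ has mean exactly $a+\varepsilon c$ and $\mathcal G_j$ has mean exactly $a_j$ for $j\ge2$. The symbols $a_j$ and $y_t$ continue to denote the original positions. Let $W$ be the total weight of $\mathcal G_1$.

*Light points.* For each switch $s$, add a point $x_s^\varepsilon$ of weight $\varepsilon W\omega_s$ such that
$$F(x_s^\varepsilon,a)-F(x_s^\varepsilon,b)=\varepsilon\tau_s,\qquad x_s^\varepsilon\to x_s\ \text{ as }\varepsilon\to0.\tag{3.6}$$
Such points exist for small $\varepsilon$ by (A3) and the intermediate value theorem.

If a cluster contains a chain point, call its heaviest chain point its *leader*. The mean of the cluster is within $O(\theta)$ of the leader's original position. The mean of a cluster with no leader tends to a point of $\mathcal M$ as $\varepsilon\to0$. Fix $\theta$ so small that, for all sufficiently small $\varepsilon$, the finitely many strict inequalities in (3.5) and (C1)–(C3) survive these errors.

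*The leaders are the last anchors.* Consider a stable $k'$-partition with $k'\le k$. Let $r$ be the largest number such that the last $r$ chain points are all leaders. Then $1\le r\le k'$, so these points are anchors. Suppose that $r<k'$.

If there is another leader, let $y_t$ be the heaviest such leader. Then $t<N-r$, and $y_{t+1}$ is not a leader. Its own leader is heavier, and so is one of the last $r$ anchors. By (C1), $y_{t+1}$ strictly prefers the mean of the cluster led by $y_t$, contradicting stability.

If there is no other leader, every stone belongs to a cluster led by an anchor, and some cluster consists only of light points. By (C2), a stone strictly prefers the mean of that cluster, again a contradiction.

Thus $r=k'$. By (C3), the cluster led by the $j$th anchor contains $\mathcal G_j$, which has at least two members. This proves (ii).

*The light points cannot be assigned.* Now let $k'=k$. By (3.5), every light point lies in cluster 1 or cluster 2. Let $I$ index those in cluster 1. Then
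$$\mu_1=\frac{a+\varepsilon c+\varepsilon\sum_{s\in I}\omega_sx_s^\varepsilon}{1+\varepsilon\sum_{s\in I}\omega_s}=a+\varepsilon z_I+o(\varepsilon),\qquad\mu_2=b+O(\varepsilon^2).$$
By (3.6), the mean value theorem and the continuity of $u$,
$$F(x_s^\varepsilon,\mu_1)-F(x_s^\varepsilon,\mu_2)=\varepsilon\bigl(\tau_s-\langle u_s,z_I\rangle\bigr)+o(\varepsilon).$$
Stability requires the left side to be nonpositive for $s\in I$ and nonnegative for $s\notin I$. Each of the finitely many sets $I$ strictly violates (3.1). Hence (i) holds for small $\varepsilon$. ∎

### 3.3 Removing the Weights

Replacing a heavy point by many copies creates new partitions, because the copies can be separated. Property (ii) lets us exclude these as well.

**Proposition 3** *Suppose that $F$ has a rotating configuration, and let $k\ge2$. There is a set of more than $k$ distinct, equally weighted points with no stable $k$-partition.*

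*Proof.* Let $\xi_1,\dots,\xi_n$ be the data set of Proposition 2. Properties (i) and (ii) survive small perturbations and a common rescaling of the weights. The ratio of consecutive primes tends to 1, so we may assume that the weights are distinct primes $P_1,\dots,P_n$. Replace $\xi_t$ by $P_t$ copies of weight one. A cluster of copies is described by a nonzero integer vector $\alpha$ with $0\le\alpha_t\le P_t$. Write $\mu_\alpha$ for its mean.

We claim that, after a small perturbation of the $\xi_t$,
$$F(\xi_t,\mu_\alpha)\ne F(\xi_t,\mu_{\alpha'})\quad\text{for all }t\text{ and all nonproportional }\alpha,\alpha'.\tag{3.7}$$
There are finitely many conditions and each is open, so it suffices to show that each is dense.

Normalize $\alpha$ and $\alpha'$ to have sum one, and delete their $t$th coordinates. This gives distinct vectors $w,w'$, with $\mu_\alpha-\xi_t=\sum_{l\ne t}w_l(\xi_l-\xi_t)$ and likewise for $\alpha'$. If $w,w'$ are independent, we can move $\mu_\alpha$ in any direction while fixing $\xi_t$ and $\mu_{\alpha'}$. By (A1), this can break a tie. Otherwise we may assume that $w=\lambda w'$ with $0\le\lambda<1$. Perturb so that $\mu_{\alpha'}\ne\xi_t$. Then $\mu_\alpha$ lies on the half-open segment $[\xi_t,\mu_{\alpha'})$, and (A1) again excludes a tie. This proves (3.7).

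Suppose that the copies have a stable $k$-partition. By (3.7), two clusters containing copies of the same point have proportional vectors. Merge each class of proportional clusters. The means do not change, so we obtain a stable $k'$-partition of the weighted data set. By (i), $k'<k$, so some class contained at least two clusters. By (ii), the sum of their vectors has two distinct primes among its entries. But an integer vector with coprime entries is not a sum of two or more nonzero, nonnegative, proportional integer vectors.

Hence the copies have no stable $k$-partition. A final small perturbation makes them distinct. ∎

## 4 Characterization of Bregman Equivalence

It remains to identify the distortions that have no rotating configuration. We first determine the direction of the gradient and then integrate.

### 4.1 Direction of the Gradient

We use the fundamental theorem of projective geometry [14]: for $d\ge3$, a bijection of $\mathbb{RP}^{d-1}$ that takes collinear points to collinear points is induced by an invertible linear map.

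**Proposition 4** *Suppose that $F$ has no rotating configuration. For each $a\in S$ there is a symmetric positive definite matrix $A(a)$ such that*
$$u(x,a)=\lambda(x,a)\,A(a)(x-a),\qquad\lambda(x,a)>0,\qquad\text{for all }x\ne a.\tag{4.1}$$

*Proof.* Translate so that $a=0$, and write $u(x)=u(x,0)$. We use the fact that a real $2\times2$ matrix has no real eigenvalue if its diagonal entries are equal and its off-diagonal entries have opposite signs.

Suppose that $\langle u(x),z\rangle\langle u(z),x\rangle<0$ for some nonzero $x,z\in S$. If either pair $x,z$ or $u(x),u(z)$ were dependent, this product would equal $\langle u(x),x\rangle\langle u(z),z\rangle>0$. So both pairs are independent. Consequently $F(z,\cdot)-F(z,0)$ takes both signs on the sphere about $x$ through $0$. That sphere remains connected when $0$ is removed. It therefore contains a point $b\ne0$ such that both $x$ and $z$ are tied between $0$ and $b$.

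Take $g_1=1/\langle u(x),x\rangle$ and $g_2=1/\langle u(z),z\rangle$. In the basis $x,z$, the map $L$ has unit diagonal and off-diagonal entries of opposite signs. This is a rotating configuration, a contradiction.

The product is therefore never negative. If $\langle u(x),z\rangle\ne0=\langle u(z),x\rangle$, a small move of $x$ along $u(z)$ or $-u(z)$ would make it negative. Hence
$$\operatorname{sgn}\langle u(x),z\rangle=\operatorname{sgn}\langle u(z),x\rangle.\tag{4.2}$$
It follows that $u(tx)$ is a positive multiple of $t\,u(x)$ whenever both are defined, since the two linear forms have the same sign everywhere. So $u/\|u\|$ extends to a continuous map $n$ on $\mathbb R^d\setminus\{0\}$, with $n(tx)=\operatorname{sgn}(t)n(x)$. This map satisfies (4.2) and $\langle n(x),x\rangle>0$.

*The case $d\ge3$.* The map $n$ induces a continuous self-map of projective space. It is injective. Indeed, suppose that $x,z$ are independent and $n(x),n(z)$ are parallel. Choose a nonzero $w\in\operatorname{span}(x,z)$ orthogonal to $n(x)$. By (4.2), $n(w)$ is orthogonal to both $x$ and $z$, and hence to $w$, which is impossible. By compactness and invariance of domain, the induced map is a bijection.

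It also preserves collinearity. Let $y\in\operatorname{span}(x,z)$ be nonzero. If $w\ne0$ is orthogonal to $n(x)$ and $n(z)$, then $n(w)$ is orthogonal to $y$, so $w$ is orthogonal to $n(y)$. Thus $n(y)\in\operatorname{span}(n(x),n(z))$.

Therefore $n(x)$ is parallel to $Ax$ for an invertible $A$. The form $\langle Ax,x\rangle$ does not vanish for $x\ne0$, so we may take it to be positive. By (4.2), $Ax$ and $A^{\mathsf T}x$ have the same orthogonal complement. They also have the same nonzero inner product with $x$. Hence $A=A^{\mathsf T}$.

*The case $d=2$.* Let $R_v$ be the map $z\mapsto\langle n(v),z\rangle v$. Replacing $v$ by a nonzero multiple multiplies $R_v$ by a positive number.

We claim that every sum $\sum_i g_iR_{v_i}$ with $g_i>0$ has a real eigenvalue. Choose $w$ with $\langle n(v_i),w\rangle\ne0$ for all $i$. Rescale the $v_i$, changing signs where necessary, so that $v_i\in S$ and $\langle n(v_i),w\rangle>0$. For $b=\delta w$ with small $\delta>0$, we have $F(v_i,b)<F(v_i,0)$, whereas $F(0,b)>F(0,0)$. Each open segment $(0,v_i)$ thus contains a point tied between $0$ and $b$. If the sum had no real eigenvalue, these points would give a rotating configuration. This proves the claim.

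Choose a basis $e_1,e_2$ with $\langle n(e_1),e_2\rangle=0$. By (4.2), also $\langle n(e_2),e_1\rangle=0$. Write vectors in this basis and values of $n$ in the dual basis. Then $R_{e_1}$ and $R_{e_2}$ are positive multiples of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. For $v=(1,t)$ with $t\ne0$, (4.2) shows that $n(v)$ is a positive multiple of $(1,\kappa(t)t)$ for some $\kappa(t)>0$. So $R_v$ is a positive multiple of
$$M_t=\frac1{|t|}\begin{pmatrix}1&\kappa(t)t\\ t&\kappa(t)t^2\end{pmatrix}.$$

Let $t>0>t'$. The off-diagonal entries of $gM_t+M_{t'}$ are $g\kappa(t)-\kappa(t')$ and $g-1$. If $\kappa(t)\ne\kappa(t')$, they have opposite signs for $g$ strictly between $1$ and $\kappa(t')/\kappa(t)$. Adding suitable positive multiples of $R_{e_1}$ and $R_{e_2}$ then equalizes the diagonal, contradicting the claim. Hence $\kappa$ is constant, and (4.1) holds for the positive definite form whose matrix in this basis is $\operatorname{diag}(1,\kappa)$. ∎

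### 4.2 Recovering the Convex Function

**Proposition 5** *Suppose that (4.1) holds and that each $F(x,\cdot)$ is $C^3$ on $S\setminus\{x\}$. Then $F$ is Bregman equivalent.*

*Proof.* Normalize $A(y)$ to have trace one. We first check that it is $C^2$. Given $y_0$, choose $x_0,\dots,x_d\in S$ such that the vectors $x_i-y_0$, $i\ge1$, form a basis with sum $x_0-y_0$. For $y$ near $y_0$, write
$$x_0-y=\sum_{i\ge1}c_i(y)(x_i-y),\qquad u(x_0,y)=\sum_{i\ge1}c_i'(y)u(x_i,y).$$
The coefficients are $C^2$ and $c_i\ne0$. By (4.1),
$$\lambda(x_0,y)A(y)(x_i-y)=\frac{c_i'(y)}{c_i(y)}\,u(x_i,y).$$
So $\lambda(x_0,\cdot)A$ is $C^2$, and dividing by its trace shows that $A$ is $C^2$. By (4.1), each $\lambda(x,\cdot)$ is then $C^2$ away from $x$.

Consider the following one-forms in the variable $y$:
$$\sigma_j=\sum_lA_{jl}(y)\,dy_l,\qquad\zeta_x=\sum_j(y_j-x_j)\sigma_j.$$
The $\sigma_j$ form a basis at every point. Equation (4.1) says that $dF(x,\cdot)=\lambda(x,\cdot)\zeta_x$. Symmetry of $A$ gives $\sum_jdy_j\wedge\sigma_j=0$. Hence, away from $x$,
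$$\sum_j(y_j-x_j)\,d\sigma_j=d\zeta_x=-\,d\log\lambda(x,\cdot)\wedge\zeta_x.\tag{4.3}$$

Fix $y$. By (4.3), the expression $d\zeta_x\wedge\zeta_x$, which is quadratic in $y-x$, vanishes identically. Therefore
$$d\sigma_j\wedge\sigma_l+d\sigma_l\wedge\sigma_j=0\qquad\text{for all }j,l.$$
Taking $j=l$ gives $d\sigma_j=\eta_j\wedge\sigma_j$ for some covector $\eta_j$. Taking $j\ne l$ gives $(\eta_j-\eta_l)\wedge\sigma_j\wedge\sigma_l=0$. So the coefficient of $\sigma_i$ in $\eta_j$ is the same for all $j\ne i$. These common coefficients define a one-form $\eta$ with
$$d\sigma_j=\eta\wedge\sigma_j\qquad\text{for all }j.\tag{4.4}$$
This argument includes $d=2$. The form $\eta$ is $C^1$, because its coefficients are coefficients of the $d\sigma_j$.

We next show that $\eta$ is closed. By (4.3) and (4.4),
$$(\eta+d\log\lambda(x,\cdot))\wedge\zeta_x=0.$$
So $\eta$ agrees with $-d\log\lambda(x,\cdot)$ on vectors tangent to a sphere about $x$. Its integral over any closed $C^1$ curve in such a sphere is therefore zero. A two-dimensional plane through $x$ cuts each of these spheres in a $C^1$ curve bounding a star-shaped region. By (A1) and (A2), there are such regions in every neighborhood of $x$. Stokes' theorem and continuity show that $d\eta$ vanishes at $x$ on that plane. Since $x$ and the plane are arbitrary, $d\eta=0$.

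As $S$ is convex, $\eta=dh$ for some function $h$. By (4.4), each $e^{-h}\sigma_j$ is closed, and hence exact. Thus $e^{-h}A$ is the Jacobian of a vector field. Being symmetric, it is the Hessian of a function $\phi$, and
$$\nabla_yD_\phi(x,y)=e^{-h(y)}A(y)(y-x).$$
This is a positive multiple of $\nabla_yF(x,y)$. So $D_\phi(x,\cdot)$ is constant on each sphere of $F$ about $x$, these spheres being connected. Each sphere meets every ray from $x$, and both functions increase strictly along rays. They therefore order all representatives in the same way. ∎

### 4.3 Characterization Theorem

**Theorem 2** *Let $d\ge2$ and fix $k\ge2$. Let $F$ be admissible, with $F(x,\cdot)$ of class $C^3$ on $S\setminus\{x\}$ for every $x$. The following are equivalent.*

*(a) Every finite set of at least $k$ distinct, equally weighted points of $S$ has a stable $k$-partition.*

*(b) Every data set with at least $k$ members has a stable $k$-partition.*

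*(c) $F$ is Bregman equivalent.*

*Without the $C^3$ assumption, (a) still implies (4.1).*

*Proof.* Proposition 1 gives (c)⇒(b), and (b)⇒(a) is immediate. If (a) holds, Proposition 3 excludes rotating configurations. Proposition 4 then gives (4.1), and Proposition 5 gives (c). Only Proposition 5 uses the $C^3$ assumption. ∎

Since (c) does not involve $k$, existence for one $k\ge2$ implies existence for every $k$. When (c) fails, all small perturbations of the offending data set also lack stable $k$-partitions.

**Remark 1** For $k=2$, (A1) and (A3) alone give a local conclusion: (a) implies (4.1) for all $x$ sufficiently close to $a$. To see this, take a closed Euclidean ball $K\subset S$ centered at $a$. For $x$ in a smaller open ball $U$ about $a$, we have $F(x,\cdot)>F(x,a)$ on $\partial K$. By (A1), $B(x,a)$ then lies in $K$ and is compact. The proof of Proposition 4 applies with $x$, $z$ and the $v_i$ restricted to $U$. Section 3 does not use (A2) when $k=2$.

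## 5 Examples

**Example 2:** Let $F(x,y)=\|x-y\|_*$ on $\mathbb R^d$, $d\ge2$, where $\|\cdot\|_*$ is a strictly convex norm that is $C^1$ away from zero. Conditions (A1) and (A2) are immediate. For (A3), move a tied point towards either representative and use strict convexity.

Condition (4.1) makes the norm constant on an ellipsoid, so it holds only for Mahalanobis norms. By the last assertion of Theorem 2, every other such norm has, for each $k\ge2$, a finite set without a stable $k$-partition. This includes $\ell_p$ for $1<p<\infty$, $p\ne2$.

**Example 3:** Let $F(x,y)=\sum_jf(x_j,y_j)$ on the positive orthant, with $d\ge2$ and $f$ taken from Table 1. Put $q=-\partial f/\partial y$. In every row, $q$ has the sign of $x-y$, which gives (A1). Also $\partial f/\partial x$ is strictly decreasing in $y$, which gives (A3). The first three rows satisfy (A2).

Suppose that (4.1) holds for $x$ near $y$. Changing one coordinate of $x$ shows that $A(y)$ is diagonal. Changing two shows that the scalar ratio $q(x,y)/(x-y)$ does not depend on $x$ near $y$. This fails in every row. Theorem 2 and Remark 1 give the last column.

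Table 1: Distortions for which some finite set has no stable $k$-partition.

| Distortion | $f(x,y)$ | $q(x,y)$ | Proved for |
|---|---|---|---|
| Symmetrized I-divergence | $(x-y)\log\frac xy$ | $\log\frac xy+\frac xy-1$ | all $k\ge2$ |
| Pearson $\chi^2$ | $(x-y)^2/y$ | $x^2/y^2-1$ | all $k\ge2$ |
| Reversed Itakura-Saito | $\frac yx-\log\frac yx-1$ | $\frac1y-\frac1x$ | all $k\ge2$ |
| Squared Hellinger | $(\sqrt x-\sqrt y)^2$ | $\sqrt{x/y}-1$ | $k=2$ |
| Jensen-Shannon | $x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}$ | $\log\frac{x+y}{2y}$ | $k=2$ |

**Example 4:** The Manhattan distance is not admissible, but the same mechanism gives a small example that can be checked directly. Take the following five points in the plane.

| Point | $a$ | $b$ | $x$ | $z$ | $z'$ |
|---|---|---|---|---|---|
| Position | $(0,0)$ | $(2000,1800)$ | $(1899,-100)$ | $(112,1900)$ | $(121,1900)$ |
| Weight | $200$ | $10^6$ | $3$ | $2$ | $2$ |

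Consider any 2-partition. If $a$ and $b$ share a cluster, its mean is within distance 1 of $b$, and so more than 3799 from $a$. The other mean is at distance at most 2021 from $a$. Such a partition is unstable.

Otherwise the mean of the cluster of $b$ is within $0.02$ of $b$. The mean $\mu=(m_1,m_2)$ of the cluster of $a$ lies in $[0,30]\times[-2,38]$. On this rectangle, $\Delta(\xi)=\|\xi-\mu\|_1-\|\xi-b\|_1$ satisfies
$$\Delta(x)=-2-m_1+m_2,\qquad\Delta(z)=24-m_1-m_2,\qquad\Delta(z')=42-m_1-m_2.$$
Table 2 gives a misassigned point in each of the eight cases. Hence no 2-partition is stable.

Table 2: The partitions that separate $a$ from $b$.

| Points joining $a$ | Misassigned point | Its $\Delta$ (rounded) |
|---|---|---|
| none | $x$ | $-2.00$ |
| $z$ | $z$ | $4.08$ |
| $z'$ | $z'$ | $21.99$ |
| $z,z'$ | $z'$ | $2.46$ |
| $x$ | $z$ | $-2.59$ |
| $x,z$ | $z'$ | $-3.96$ |
| $x,z'$ | $z$ | $-22.04$ |
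| $x,z,z'$ | $x$ | $3.49$ |

## 6 Related Work

Three lines of earlier work bear on these results. The first consists of characterizations of Bregman divergences. Savage [3], Banerjee, Guo and Wang [2], and Abernethy and Frongillo [4] characterize the losses whose expectation is minimized by the mean. Chodrow [5] uses the equality of two forms of Bregman information, and Heskes [6] uses bias-variance decompositions, allowing a change of variables. All of these constrain sums or expectations of the distortion. The hypothesis of Theorem 2 involves only comparisons made by individual points, and asks for only one stable partition of each data set. By the proof of Proposition 1, it follows from optimality of the mean. Our regularity assumptions are more restrictive than those in several of these papers.

The second line concerns stable partitions and equilibria. For squared distance, stable partitions correspond to self-consistent points [7] and centroidal Voronoi tessellations [8]. Lederman et al. [9] recently showed that in noisy, high-dimensional settings nearly every partition can be stable. Ahmadi et al. [10] study a different notion, based on average distances to the members of a cluster. They show that stable clusterings in their sense can fail to exist, but always exist on the line. The boundary-moving argument in Theorem 1 follows theirs. The closest precedent for the form of Theorem 2 is in game theory. Harks and Klimm [11] and Gopalakrishnan, Marden and Wierman [12] show, for classes of congestion and cost sharing games, that guaranteed existence of pure equilibria forces a potential structure.

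The third line is geometric. The passage from symmetric orthogonality to an inner product in dimension at least three is classical for normed spaces, where it is due to Birkhoff and James [13]. Radon planes are the exceptions in dimension two, which is why Proposition 4 needs a separate planar argument. Condition (4.1) is the geodesic projection property studied by Ay and Amari [16], with straight lines as geodesics. Proposition 5 uses the standard method of integrating factors. We are not aware of an earlier characterization of distortions by the existence of stable partitions.

## 7 Conclusion

Among smooth admissible distortions in dimension at least two, Bregman equivalence is exactly what guarantees that mean-based relocation has a stopping point with $k$ nonempty clusters. Outside this class there are data sets on which no restart or change of update order can produce one. To restore the guarantee, one must change the representative or the stopping rule, or accept fewer clusters. On the line, every admissible distortion has stable partitions.

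The negative results concern worst-case finite data. The sets constructed in section 3 can be very large, and we have not tried to minimize their size. We also leave open whether the $C^3$ assumption can be removed from Theorem 2, and which distortions guarantee stable partitions for data given by a density.

## References

[1] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *SIAM International Conference on Data Mining*, 2004. Extended version in *Journal of Machine Learning Research* 6, 2005.

[2] A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory* 51, 2005.

[3] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 1971.

[4] J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 2012.

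[5] P. S. Chodrow. Equivalence of informations characterizes Bregman divergences. *Entropy* 27, 2025.

[6] T. Heskes. Bias-variance decompositions: the exclusive privilege of Bregman divergences. arXiv:2501.18581.

[7] T. Tarpey and B. Flury. Self-consistency: a fundamental concept in statistics. *Statistical Science* 11, 1996.

[8] Q. Du, V. Faber and M. Gunzburger. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review* 41, 1999.

[9] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

[10] S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert and A. Vakilian. Individual preference stability for clustering. *ICML*, 2022.

[11] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37, 2012.

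[12] R. Gopalakrishnan, J. R. Marden and A. Wierman. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 2014.

[13] G. Birkhoff. Orthogonality in linear metric spaces. *Duke Mathematical Journal* 1, 1935. R. C. James. Inner products in normed linear spaces. *Bulletin of the American Mathematical Society* 53, 1947.

[14] M. Berger. *Geometry I*, Chapter 5. Springer, 1987.

[15] F. Nielsen and R. Nock. Hyperbolic Voronoi diagrams made easy. *International Conference on Computational Science and Its Applications*, 2010.

[16] N. Ay and S. Amari. A novel approach to canonical divergences within information geometry. *Entropy* 17, 2015.
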